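# The Price of Feedback in Tracking Top-K Influential Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling algorithms for tracking influential vertices are usually analyzed on updates that do not depend on their answers. This assumption fails when the answers are acted on, for example to recommend whom to follow. We study the cost of dropping it. We work in the independent cascade model with edge probabilities 1, on streams that update only edges whose tail has no incoming edge. Without feedback, known sketches track the top $k$ of $n$ vertices on such streams with $\tilde O(n)$ bits and polylogarithmic update time. With feedback, we prove two unconditional lower bounds against arbitrary algorithms. They hold for every $\delta>0$ when the relative error and the failure probability are sufficiently small constants depending on $\delta$. First, for large $k\le n^{1-\delta}$, insertion-only streams require $nk^{1/2-\delta}$ bits, even if every operation may make $n/k^{1+\delta}$ probes to a stored copy of the network. An $\tilde O(n\sqrt k)$-bit algorithm shows that the exponent $1/2$ is optimal. Second, with deletions and even for $k=1$, an algorithm that keeps $M\in[n,n^{3/2-\delta}]$ bits besides the stored network needs worst-case time $n^{3-\delta}/M^2$ and amortized time $n^{4-\delta}/M^3$ per operation. The method also gives a polynomial space separation between oblivious and adaptive insertion-only streams for estimating reachability counts.

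## I. Introduction

A social network that recommends accounts to newcomers needs to know which users are currently most influential. Yang, Wang, Jin, Pei and Chen [1] formulated this task as tracking the top-$k$ influential vertices with a small relative error. They maintain a sample of reverse reachable (RR) sets, and their central question is how small that sample can be. Their answer is within a logarithmic factor of the sample size needed to estimate the $k$-th largest influence alone.

Their analysis treats the network as independent of the sample. In the motivating application it is not. Users follow the recommended accounts, and a publisher can change its behavior after seeing whether it made the list. Later updates thus depend on earlier answers, and through them on the sample.

Reused samples can be attacked, and differential privacy can protect them at a cost equal to the square root of the number of informative answers [10], [15]. Neither fact shows that the problem itself becomes harder. A tracker sees every update in full. It can discard exposed samples, draw new ones, learn from the adversary's updates, or use no samples at all. For frequency moments, robust algorithms with polylogarithmic memory exist in spite of the attacks on linear sketches (see [20]).

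We show that no such escape exists for influence tracking. We consider *source streams*, in which every edge has probability 1 and an edge is updated only while its tail has no incoming edge. The restriction makes the lower bounds stronger, but the upper bounds need it. The lower bounds hold for a small constant error that depends on $\delta$.

1. **Memory.** Without feedback, $\tilde O(n)$ bits suffice for every $k$. With feedback, insertion-only streams need $nk^{1/2-\delta}$ bits for large $k\le n^{1-\delta}$, unless some operation probes the network more than $n/k^{1+\delta}$ times (Theorem 2). Conversely, $\tilde O(n\sqrt k)$ bits suffice with no probes (Theorem 1).
2. **Time.** Without feedback, the $\tilde O(n)$-bit tracker handles insertions and deletions in polylogarithmic time. With feedback, every tracker of that size needs amortized time $\tilde\Omega(n^{1-\delta})$, even for $k=1$ (Theorem 3).
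3. **Estimation.** Estimating the number of vertices reachable from the tail of each inserted edge takes $\tilde O(n)$ bits without feedback and at least $n^{3/2-\delta}$ bits with it, when the network is not stored. We also obtain a nearly tight bound for influence oracles under adaptive queries (Corollary 2).

The upper bounds combine known techniques. Our contribution is the lower bounds.

Section II discusses earlier work, and Section III defines the model. Section IV gives the algorithms. Section V describes and analyzes the attack, Section VI derives the lower bounds, and Section VII concludes. Proofs are in the Appendix.

## II. Related Work

### A. Influence Computation

The independent cascade (IC) model was formalized for influence computation by Kempe et al. [2], and RR sets are due to Borgs et al. [3]. Cohen's reachability sketches [4] underlie the influence oracles of [5]. RR sets were maintained under updates in [1], [6]. Peng [7] studied dynamic influence maximization and proved conditional hardness for unrestricted insertions and deletions. Static influence maximization now takes nearly linear time for every budget [8], [9]. Our question concerns streams that are easy until feedback is allowed.

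### B. Attacks on Sketches

Hassidim et al. [10] made streaming algorithms robust through differential privacy, building on adaptive data analysis [11], [12]. Ahmadian and Cohen [14] and Cohen et al. [15] showed that the square-root overhead is necessary for MinHash, union-composable and linear cardinality sketches. These are the closest lower bounds for our problem. They assume a fixed sketching map and a responder that sees the current input only through its sketch. We make neither assumption.

### C. Separations That Hold for All Algorithms

Kaplan et al. [16] separated adaptive from oblivious streaming. Their gap is exponential, but their problem was designed for the purpose. Chakrabarti et al. [17] obtained a separation for graph coloring, which is a search problem. For update time, Beimel et al. [18] gave separations for constructed problems under cryptographic assumptions. Bernstein et al. [19] gave conditional separations for maximal independent set and maximal clique. We know of no earlier unconditional separation by a factor polynomial in the input size for a standard estimation problem at constant accuracy.

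Our proof borrows several ideas. The attack is an interactive fingerprinting code [21], [22], analyzed through the usual fingerprinting identity (see [23]). Hiding such a code behind bits that a small memory cannot retain is the idea of [16]. That sparse parities are such bits is known from [24], [25]. We remove the dependence on the memory by a moment argument in the style of [26]. The new steps are to compute the parities from reachability counts, to extract predictors for many columns from one memory state, and to allow probes to the network.

## III. Preliminaries

Table I lists the main notation. The symbol $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$.

**Table I. Notation.**

| Notation | Description |
|---|---|
| $I_u$, $I^k$ | Influence of $u$, and the $k$-th largest influence |
| $M$ | Size of the tracker's index in bits |
| $Y$ | Hidden sign matrix with $P$ rows and $N$ columns |
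| $\chi_v(\mathbf i)$ | $\prod_{j=1}^{\ell}Y_{i_jv}$, for $\mathbf i=(i_1,\dots,i_\ell)\in[P]^\ell$ |
| $D$ | Number of slots hiding one entry of $Y$ |
| $T$ | Number of rounds in an attack |

### A. Streams and Answers

The network has $n$ vertices and initially no edges. All edges have probability 1, so $I_u$ is the number of vertices reachable from $u$, including $u$. The influence $I(S)$ of a seed set is defined in the same way.

An *operation* is an edge insertion, an edge deletion or a request for a report. A *source stream* is a sequence of at most $n^3$ operations in which an edge $(u,v)$, $u\ne v$, is inserted or deleted only while $u$ has no incoming edge. The network therefore stays acyclic.

A report $X$ is an *$\epsilon$-answer* if $|X|\ge k$ and
$$\{u: I_u>(1+\epsilon)I^k\}\subseteq X\subseteq\{u: I_u\ge(1-\epsilon)I^k\}.$$
The guarantee in [1] also requires all true top-$k$ vertices to be reported, so our lower bounds apply to that guarantee too.

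An *oblivious* adversary fixes the stream in advance. An *adaptive* adversary may choose each operation after seeing the earlier reports, and it sees nothing else. A tracker is *$\epsilon$-robust* if, against every adaptive adversary, all its reports are $\epsilon$-answers with probability at least $1-\epsilon$.

### B. Index Size and Probes

The current network is stored for free in read-only form. A *probe* returns a degree, an entry of the adjacency matrix, or the $j$-th entry of a sorted list of in-neighbors or out-neighbors. Between operations, the tracker keeps an *index* of $M$ bits, which it may rewrite arbitrarily. This is a dynamic form of the systematic model [27]. It describes the usual design in which a collection of RR sets is kept next to the graph. A tracker that makes no probes is a streaming algorithm.

In the lower bounds, computation is free, and so is access to a private random string. Thus each operation is a decision tree of probes, determined by the operation, the index and the random string. Fresh coins can be simulated with an operation counter of $O(\log n)$ bits, which affects none of our bounds.

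The *amortized cost* is the largest expected total number of probes that an adaptive adversary can cause, divided by $n^3$. Lower bounds on probes are also lower bounds on time.

### C. The Sparse Vector Technique

Only the upper bounds use the following known result. It combines the sparse vector mechanism [13, Section 3.6] with the generalization property of differential privacy [11], [12].

**Lemma 1 ([11]–[13]).** *Let $c\le L$ be positive integers and let $y,\Delta,\gamma\in(0,1)$. There is a mechanism that holds $\sqrt c\cdot\mathrm{poly}(1/\Delta,\log(L/\gamma))$ independent samples from a distribution and answers up to $L$ adaptively chosen Boolean functions $f$ with "high" or "low". It stops after $c$ answers "high". With probability at least $1-\gamma$, it answers "high" whenever $E[f]\ge y+\Delta$ and "low" whenever $E[f]\le y$. Each answer is a noisy comparison of the sample mean of $f$ with a threshold.*

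## IV. Tracking Top-$k$ Individuals

### A. Algorithm

We use Cohen's sketch [4] in the language of RR sets. Let $\tau_j=(1+\epsilon/3)^j$ for $0\le j\le\Lambda$, where $\Lambda$ is the least integer with $\tau_\Lambda>n$. At each level $j$, a *poll* makes every vertex a root independently with probability $1-e^{-1/\tau_j}$. The RR set of that level consists of the vertices that reach a root. It contains $u$ with probability $1-e^{-I_u/\tau_j}$.

A *comparison* of $u$ at level $j$ uses a number of independent polls. It must return "high" if $I_u\ge\tau_{j+1}$ and "low" if $I_u\le\tau_j$. Each vertex has a label, initially 0, and a report returns $k$ vertices with the largest labels.

The *oblivious tracker* compares the tail of each updated edge at all levels, using sample means. The tail's label becomes the highest level that returned "high", or 0 if there is none.

The *robust tracker* handles insertions only and makes comparisons through Lemma 1. A level $j\ge1$ is open until $k$ vertices have been declared high at it. After an insertion, the tail is compared at every open level at which it has not yet been declared high. Its label is the highest level at which it has ever been declared high, or 0 if there is none.

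### B. Analysis of Sample Size

The robust tracker gives at most $k\Lambda$ answers "high", so it needs only $\tilde O(\sqrt k)$ polls.

**Theorem 1.** *Let $1/n\le\epsilon\le1$. On source streams, the following trackers make no probes and return only $\epsilon$-answers with probability at least $1-1/n$.*

1. *Against an oblivious adversary, the oblivious tracker uses $\tilde O(n)$ bits and $\tilde O(1)$ time per insertion or deletion.*
2. *Against an adaptive adversary that makes no deletions, the robust tracker uses $\tilde O(n\sqrt k)$ bits and $\tilde O(\sqrt k)$ time per insertion.*

*In both cases a report takes $\tilde O(k)$ time.*

## V. An Attack on Every Tracker

The network hides a random sign matrix. Each round of the attack asks a question whose answer depends on the product of $\ell$ random rows, averaged over a set of active columns. The adversary detects the columns on which the answers depend and deactivates them. An accurate tracker must therefore use most columns eventually, and we show that a small index with few probes cannot do so.

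### A. The Network

Fix an integer $\ell\ge4$. Constants in asymptotic notation may depend on $\ell$. For an integer $N$, put
$$\alpha=\frac1{2\cdot3^\ell},\quad \epsilon=\frac{\alpha}{1000},\quad \eta=\frac{\alpha}{40N},\quad T=\Big\lceil\frac{32}{\eta^2}\Big\rceil,\quad \theta=\frac{\eta^{4/\ell}}{256},$$
$$P=\Big\lfloor\frac n8\Big\rfloor,\quad W=\Big\lfloor\frac n{12N}\Big\rfloor,\quad D=\Big\lfloor\frac{\epsilon W}4\Big\rfloor,\quad \Pi=\theta D.$$
Call $N$ *admissible* if it is a multiple of 8, $N\ge C$ and $CN^{2+4/\ell}\le n$. Here $C=C(\ell)$ is large enough that
$$\epsilon N\ge2(\ell+1),\qquad D\ge2,\qquad \theta P\ge10\ell T,\qquad 14NT\le n^3. \tag{1}$$
Then $T=\Theta(N^2)$ and $\Pi=\Theta(n/N^{1+4/\ell})$.

For each $(i,v)\in[P]\times[N]$, draw a sign $Y_{iv}\in\{\pm1\}$ and a secret slot $s_{iv}\in[D]$, all uniformly and independently. Let $\beta_{ivs}=1$ if $s=s_{iv}$ and $Y_{iv}=-1$, and let $\beta_{ivs}=0$ otherwise. For $k\le n/8$, the *base network* is inserted in the following order, which makes it a source stream.

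1. There are $3N$ disjoint stars of $W$ vertices each, with edges from center to leaves. Of these, $N$ are *column stars* with centers $c_1,\dots,c_N$. The other $2N$ are *ballast stars*.
2. There are *middle vertices* $(v,s,b)\in[N]\times[D]\times\{0,1\}$. The vertex $(v,s,1)$ points to $c_v$.
3. For each $i\in[P]$ there is a *row vertex* $r_i$ and a twin $r_i'$. For all $v$ and $s$, the vertex $r_i$ points to $(v,s,\beta_{ivs})$ and $r_i'$ points to $(v,s,1-\beta_{ivs})$.
4. There are $k$ *reference vertices*, each pointing to all ballast centers. Their influence is $I_0=2NW+1$.

At least $k$ vertices remain isolated, and they serve as *test vertices*.

The vertex $r_i$ reaches $c_v$ exactly when $Y_{iv}=-1$. Number the middle vertices lexicographically, and number each twin next to its row vertex. Then all degrees are fixed, and **the answer to any probe depends on at most one bit $\beta_{ivs}$**.

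### B. The Attack

An attack on a set $V'$ of $N/2$ columns has $T$ rounds. Initially every column of $V'$ is active and has score 0. Let $A_t$ be the active set at the start of round $t$. The round proceeds as follows.

1. Draw $\mathbf i\in[P]^\ell$ and $p\in[-1,1]$ uniformly. For $v\in A_t$, draw independent signs $x_v$ with mean $p$, and set $q_v=x_v\chi_v(\mathbf i)$. For the other columns set $q_v=0$.
2. Draw $J\subseteq[\ell]$ by including each element independently with probability $2/3$. Draw $\kappa\in\{\pm1\}$ and $z\in\{N+1,\dots,2N\}$ uniformly.
3. Take an isolated test vertex $u$. Insert edges from $u$ to the vertices $r_{i_j}$ with $j\in J$, to every $c_v$ with $q_v\ne\kappa$, and to the first $z$ ballast centers. Request a report.
4. Set $a=0$ if $u$ is reported, and $a=\kappa(-1)^{\ell-|J|}$ otherwise.
5. Add $a(x_v-p)$ to the score of each $v\in A_t$. Deactivate every column whose score is at least $3\eta T$.

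In *insertion mode*, each round uses a new test vertex, and we require $T<k$. In *deletion mode*, the edges of $u$ are deleted at the end of the round. In both modes a round has at most $7N$ operations. The adversary runs in polynomial time and knows nothing about the tracker.

### C. Analysis of Index Size

Fix an admissible $N$ and an $\epsilon$-robust tracker with an index of $M$ bits. The adversary inserts the random base network. In deletion mode it may then run some number of earlier attacks, within the limit of $n^3$ operations. Finally it attacks a uniformly random set $V'$ with fresh coins. We analyze this last attack, and write $p_t,a_t$ for the values in its round $t$.

First, accurate reports force $a_t$ to be correlated with $p_t$.

**Lemma 2.** *For every $t$, $\;E[p_ta_t]\ge\frac{\alpha}{3N}E|A_t|-12\epsilon$.*

This correlation adds to the scores. Each column can absorb only a limited score, so most columns are deactivated.

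**Lemma 3.** *$E|A_{T+1}|\le N/8$.*

Next we turn a high score into a predictor. Call a round *long* if the tracker makes more than $\Pi$ probes in it. Let $Q$ be the expected total number of probes in the long rounds of the attack.

Given a completed attack and $v\in V'$, define a randomized function $G_v(\mathbf i)\in[-1,1]$ as follows.

- If the attack used more than $2T\Pi$ probes, return 0.
- Choose $t\in[T]$ uniformly. If $v\notin A_t$, return 0.
- Restore the index and the network to the start of round $t$. Run the round with the given tuple $\mathbf i$ and otherwise fresh coins, except that $q_v$ is an independent uniform sign.
- If the round is about to exceed $\Pi$ probes, stop and return 0. Otherwise return $(1-p^2)\,a\,q_v$.

Setting up this round requires no entry of column $v$. The *advantage* of the predictor is
$$\mathrm{adv}_v=E\big[G_v(\mathbf i)\chi_v(\mathbf i)\big],$$
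where the expectation is only over a uniform $\mathbf i$ and the coins of $G_v$.

Now choose a uniformly random set $K$ of $N/2-1$ columns. For every $v\notin K$, run a separate attack on $K\cup\{v\}$ and define $G_v$ from it. All these attacks start from the same index and random string, namely those held just before the last attack. This branching is only part of the analysis. Let $\mathcal E$ be the event that $\mathrm{adv}_v\ge\eta$ for at least $N/8$ columns $v\notin K$.

**Lemma 4.** *If $Q\le\eta T\Pi/16$, then $\Pr[\mathcal E]\ge1/3$.*

On the other hand, predicting a parity of $\ell$ random entries requires knowing a noticeable part of the column, even when the advantage is as small as $\eta$.

**Lemma 5.** *$\Pr[\mathcal E]\le2^{M+N+1-\theta PN/16}$.*

If $Q\le\eta T\Pi/16$, the two lemmas give $M\ge\theta PN/16-N-3$. By (1), this is at least $\theta PN/32$. We obtain the following.

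**Corollary 1.** *At least one of the following holds:*
$$M\ge\frac{\theta PN}{32}=\Omega\big(nN^{1-4/\ell}\big),\qquad Q>\frac{\eta T\Pi}{16}=\Omega\big(nN^{-4/\ell}\big).$$

**Remark.** It matters that only half of the columns are attacked. An attack on all of them would show that a column is predictable from all the others. An index of $P$ bits, holding the product of each row, already has that property. Predicting many columns from the same set $K$ is what makes their information add up.

## VI. Lower Bounds under Feedback

### A. Insertion-Only Streams

Insertion mode allows $N=\Theta(\sqrt k)$. This shows that the exponent in Theorem 1(2) cannot be lowered for all constant $\epsilon$.

**Theorem 2.** *For every $\delta\in(0,1/2)$ there are $\epsilon>0$ and $k_0$ such that the following holds whenever $k_0\le k\le n^{1-\delta}$. Every $\epsilon$-robust tracker for insertion-only source streams that makes at most $n/k^{1+\delta}$ probes per operation has an index of at least $nk^{1/2-\delta}$ bits.*

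### B. Streams with Deletions

With deletions, one test vertex suffices and the attack can be repeated. Corollary 1 applies to every repetition, whatever the tracker has learned from the earlier ones.

**Theorem 3.** *For every $\delta\in(0,1/2)$ there are $\epsilon>0$ and $n_0$ such that the following holds whenever $n\ge n_0$, $1\le k\le n/8$ and $n\le M\le n^{3/2-\delta}$. Every $\epsilon$-robust tracker for source streams with an index of at most $M$ bits*

1. *makes at least $n^{3-\delta}/M^2$ probes in one operation in the worst case, and*
2. *has amortized cost at least $n^{4-\delta}/M^3$.*

For $M=\tilde O(n)$, both bounds are $\tilde\Omega(n^{1-\delta})$. By Theorem 1(1), the same memory gives polylogarithmic update time against an oblivious adversary.

### C. Reachability Counts and Influence Oracles

The attack uses a report only to compare one influence with $I_0$. It therefore applies to estimation as well. Call an estimator *$\epsilon$-robust* if, against every adaptive adversary, all its estimates have relative error at most $\epsilon$ with probability at least $1-\epsilon$.

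**Corollary 2.** *For every $\delta\in(0,1/2)$ there is $\epsilon>0$ such that the following hold for all large $n$ and all large $r\le n^{1-\delta}$.*

1. *Consider streaming algorithms that estimate $I_u$ after each insertion $(u,v)$ of an insertion-only source stream. Against oblivious adversaries, $\tilde O(n)$ bits suffice. Every $\epsilon$-robust algorithm needs $n^{3/2-\delta}$ bits.*
2. *Consider oracles that preprocess a network with edge probabilities 1 and then estimate $I(S)$ for $r$ seed sets. There is an $\epsilon$-robust oracle with $\tilde O(n\sqrt r)$ bits that makes no probes after preprocessing. Every $\epsilon$-robust oracle that makes at most $n/r^{1/2+\delta}$ probes per query needs $nr^{1/2-\delta}$ bits, even if it rewrites its index after each query.*

## VII. Conclusion

Feedback changes how much an influence tracker must remember. On insertion-only source streams, an extra factor of essentially $\sqrt k$ is necessary and sufficient for streaming algorithms, when $k\le n^{1-\delta}$ and the error is a small enough constant. With deletions, keeping a nearly linear index raises the amortized time from polylogarithmic to almost linear in $n$. No choice of stopping signal or resampling schedule avoids these costs.

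Several questions remain. Our $\epsilon$ is exponentially small in $1/\delta$, and we do not know the cost of coarse approximations. Our time bounds do not cover trackers with unrestricted memory. Finally, the proof uses unions of reachable sets and does not apply to the linear threshold model.

## Appendix

**Proof of Theorem 1.** For each poll, level and vertex $u$, store the number of out-neighbors of $u$ in the RR set, plus one if $u$ is a root. The vertex is in the RR set exactly when this counter is positive. An update with tail $u$ changes only the counters of $u$, because no edge enters $u$. Each poll therefore costs $\tilde O(n)$ bits and $\tilde O(1)$ time per update. We keep the labels in a balanced search tree.

The probability that $u$ is in the RR set of level $j$ is at most $1-1/e$ if $I_u\le\tau_j$. It is at least $1-e^{-1-\epsilon/3}\ge1-1/e+\epsilon/12$ if $I_u\ge\tau_{j+1}$. There are at most $n^3(\Lambda+1)$ comparisons. In part 1, Hoeffding's inequality shows that $O(\epsilon^{-2}\log n)$ polls make all of them correct with probability at least $1-1/n$. In part 2, Lemma 1 with $c=k\Lambda$ gives the same conclusion with $\tilde O(\sqrt k)$ polls. Assume that all comparisons are correct.

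Let $j$ be the $k$-th largest label. Since $\tau_\Lambda>n$, we have $j<\Lambda$. We claim that every vertex with label at least $j$ has influence at least $\tau_j$, and every vertex with label at most $j$ has influence below $\tau_{j+2}$.

Vertices that were never a tail have label 0 and influence 1, and satisfy the claim. For the others, part 1 follows from the comparisons made after their last update. In part 2, the first assertion holds because influences never decrease. For the second, fewer than $k$ labels exceed $j$, so level $j+1$ is still open. A vertex with label at most $j$ was therefore declared low at that level after its last update.

It follows that $\tau_j\le I^k<\tau_{j+2}\le(1+\epsilon)\tau_j$. Reported vertices have influence at least $\tau_j\ge(1-\epsilon)I^k$. The others have influence below $\tau_{j+2}\le(1+\epsilon)I^k$. ∎

**Proof of Lemma 2.** Let $u$ be the test vertex of round $t$, and let $y$ be the number of column centers it reaches. Outside the stars, $u$ reaches at most $1+\ell+2ND\le\epsilon NW$ vertices, by (1). Hence
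$$(y+z)W+1\le I_u\le(y+z)W+\epsilon NW. \tag{2}$$
Every vertex other than the reference and test vertices has influence at most $(1+\epsilon)NW<I_0$.

If the report is an $\epsilon$-answer, then
$$u\text{ is reported if }I_u>(1+2\epsilon)I_0,\quad\text{and not reported if }I_u<(1-\epsilon)I_0. \tag{3}$$
Indeed, when fewer than $k$ test vertices have edges, $I^k=I_0$ and (3) follows from the definition. The remaining case is $k=1$ in deletion mode, where $I^1=\max(I_0,I_u)$. The second half of (3) is again immediate. For the first half, $I_u>(1+2\epsilon)I_0$ implies $I_0<(1-\epsilon)I_u$, so the only possible report is $\{u\}$.

Define the ideal answer
$$a^*=\kappa(-1)^{\ell-|J|}\,\mathbf 1[y+z\le2N].$$
By (2) and (3), a correct report gives $a_t=a^*$ unless $|y+z-2N|\le5\epsilon N$. Since $z$ is independent of $y$, this exception has probability at most $(10\epsilon N+1)/N\le11\epsilon$. The report is wrong with probability at most $\epsilon$. Also $|a_t-a^*|\le1$, so $E|a_t-a^*|\le12\epsilon$.

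Given everything except $z$, the event $y+z\le2N$ has probability
$$\frac{N-y}N=\frac1N\sum_{v:\,q_v=\kappa}\ \prod_{j\in J}\frac{1+Y_{i_jv}}2.$$
Averaging over $J$ gives
$$E_J\Big[(-1)^{\ell-|J|}\prod_{j\in J}\frac{1+Y_{i_jv}}2\Big]=\prod_{j=1}^\ell\Big(\frac{1+Y_{i_jv}}3-\frac13\Big)=3^{-\ell}\chi_v(\mathbf i).$$
Moreover $E_\kappa\big[\kappa\,\mathbf 1[q_v=\kappa]\big]=q_v/2$. The mean of $a^*$ over $J$, $\kappa$ and $z$ is therefore
$$\frac\alpha N\sum_vq_v\chi_v(\mathbf i)=\frac\alpha N\sum_{v\in A_t}x_v.$$
Given the earlier rounds, $E[p_tx_v]=E[p_t^2]=1/3$. Thus $E[p_ta^*]=\frac{\alpha}{3N}E|A_t|$. The lemma follows because $|p_t|\le1$. ∎

**Proof of Lemma 3.** Condition on the *past* of round $t$, by which we mean the base network, the tracker's random string, $V'$ and all earlier coins of the adversary. Then $a_t$ is a function of $(\mathbf i,x,J,\kappa,z)$. Hence $g(p)=E[a_t\mid p_t=p]$ is a polynomial in $p$.

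A sign $x_v$ has probability $(1+px_v)/2$, whose logarithmic derivative is $(x_v-p)/(1-p^2)$. Therefore
$$E\Big[a_t\sum_{v\in A_t}(x_v-p)\ \Big|\ p_t=p\Big]=(1-p^2)g'(p).$$
Integration by parts gives
$$\frac12\int_{-1}^1(1-p^2)g'(p)\,dp=\frac12\int_{-1}^12p\,g(p)\,dp.$$
After removing the conditioning, the expected total score added in round $t$ is thus $2E[p_ta_t]$.

A score changes by at most 2 in a round, and stops changing once it reaches $3\eta T$. So it never exceeds $3\eta T+2\le4\eta T$. The sum of all scores is then at most $2N\eta T=0.05\alpha T$. Lemma 2 and the inclusion $A_{T+1}\subseteq A_t$ give
$$\frac{2\alpha T}{3N}E|A_{T+1}|-0.024\,\alpha T\le0.05\,\alpha T.$$
Hence $E|A_{T+1}|\le0.111N\le N/8$. ∎

**Proof of Lemma 4.** Choose $v$ uniformly outside $K$. Then $V'=K\cup\{v\}$ is a uniformly random set of size $N/2$, and $v$ is a uniformly random element of it. The attack on $V'$ does not depend on which element is $v$. By Lemma 3, column $v$ is deactivated with probability at least $3/4$.

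Let $a_t'=0$ if round $t$ is long, and $a'_t=a_t$ otherwise. Put $Z_t=a_t'(x_v-p_t)$ if $v\in A_t$, and $Z_t=0$ otherwise. Let $\mu_t$ be the expectation of $Z_t$ given $v$ and the past of round $t$.

For any function $F$ of one sign $x$ with mean $p$,
$$E[F(x)(x-p)]=(1-p^2)\,\frac{F(1)-F(-1)}2.$$
The right side equals $(1-p^2)E[F(x)x]$ for a uniform sign $x$. When $x_v$ is uniform, $q_v=x_v\chi_v(\mathbf i)$ is a uniform sign independent of the other coins of the round, and $x_v=q_v\chi_v(\mathbf i)$. Comparing with the definition of $G_v$, we get
$$\mathrm{adv}_v=\frac1T\sum_{t=1}^T\mu_t \tag{4}$$
whenever the attack used at most $2T\Pi$ probes.

We exclude two more events.

- The terms $Z_t-\mu_t$ are martingale differences with variance at most 4. By Chebyshev's inequality, their sum exceeds $\eta T$ with probability at most $4/(\eta^2T)\le1/8$.
- By Markov's inequality, the long rounds contain more than $\eta T\Pi/2$ probes with probability at most $1/8$.

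With probability at least $1/2$, column $v$ is deactivated and neither event occurs. In that case the attack used at most $2T\Pi$ probes, and at most $\eta T/2$ rounds were long. These rounds contributed at most $\eta T$ to the score of $v$. Hence $\sum_tZ_t\ge2\eta T$ and $\sum_t\mu_t\ge\eta T$. By (4), $\mathrm{adv}_v\ge\eta$.

The fraction of columns outside $K$ with advantage at least $\eta$ therefore has mean at least $1/2$. So it is at least $1/4$ with probability at least $1/3$. There are more than $N/2$ columns outside $K$, which proves the lemma. ∎

**Proof of Lemma 5.** Fix the tracker's random string, the set $K$, the coins of the attacks on the sets $K\cup\{v\}$, and the signs and slots in the columns of $K$. The signs and slots outside $K$ remain independent and uniform.

Fix also a string $\sigma\in\{0,1\}^M$ and a set $U$ of $N/8$ columns outside $K$. Define $G_v$ and $\mathrm{adv}_v$ for $v\in U$ by starting the attacks from index $\sigma$. We do not condition on $\sigma$ being the true index. Where the tracker's decision trees are undefined, complete them arbitrarily.

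Let $d$ be the largest even integer with $d\le\theta P/\ell$, and let $h=\ell d|U|$. By (1), $d\ge8T$ and $h\ge\theta PN/16$. We will prove
$$E\prod_{v\in U}\mathrm{adv}_v^{\,d}\le2(16\theta)^{h/4}=2^{1-h}\eta^{d|U|}. \tag{5}$$
Since $d$ is even, Markov's inequality then shows that all columns of $U$ have advantage at least $\eta$ with probability at most $2^{1-h}$. A union bound over the at most $2^{M+N}$ pairs $(\sigma,U)$ proves the lemma.

To prove (5), draw independent uniform tuples $\mathbf i_{v,1},\dots,\mathbf i_{v,d}$ for each $v\in U$, and evaluate $G_v$ on them with independent coins. The left side of (5) equals
$$E\prod_{v\in U}\prod_{j=1}^dG_v(\mathbf i_{v,j})\,\chi_v(\mathbf i_{v,j}). \tag{6}$$

All the values of the $G_v$ in (6) can be computed by one procedure with limited access to the unknown entries. For each $v\in U$, it simulates the attack and abandons it before exceeding $2T\Pi$ probes. To generate the updates, it reads at most $\ell T$ signs of column $v$ directly. It then makes the $d$ evaluations, each with at most $\Pi$ probes and no direct reads. The procedure knows all edges of test vertices. In total it makes at most $\ell T|U|\le h/8$ direct reads, and at most
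$$B=\big\lfloor(2T+d)\Pi|U|\big\rfloor\le2d\theta D|U|\le\theta Dh/2$$
probes, where we used $\ell\ge4$.

Each probe concerns at most one bit $\beta_{ivs}$. Tell the procedure whether $s=s_{iv}$, and if so, also tell it $Y_{iv}$. This determines the bit. Call an entry $(i,v)$ *open* once its sign has been read directly, or its secret slot has been probed, or at least $D/2$ of its slots have been probed.

Given the tuples, the coins and everything the procedure has seen, the signs of the entries that are not open are independent and uniform. The product of the $\chi_v$ in (6) consists of $h$ occurrences of signs. If some entry occurs exactly once and is not open at the end, the conditional expectation of the product in (6) is zero. As $|G_v|\le1$, it follows that (6) is at most the probability that every entry occurring exactly once is open.

List the $h$ occurrences in order, and call one a *repeat* if the same entry occurred earlier. Each occurrence is a repeat with conditional probability at most $\ell d/P\le\theta$. The probability of at least $h/4$ repeats is therefore at most
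$$2^h\theta^{h/4}=(16\theta)^{h/4}.$$
With fewer repeats, more than $h/2$ entries occur exactly once.

It remains to bound the probability that more than $h/2$ entries are open. At most $h/8$ are opened by direct reads. At most $2B/D\le\theta h\le h/8$ are opened by probing half of their slots. So at least $w=\lceil h/4\rceil$ probes must hit the secret slot of an entry that was not yet open. The secret slot of such an entry is uniform among more than $D/2$ unprobed slots, so each probe does this with conditional probability at most $2/D$. The probability of $w$ such hits is at most
$$\binom Bw\Big(\frac2D\Big)^w\le\Big(\frac{2eB}{Dw}\Big)^w\le(4e\theta)^w\le(16\theta)^{h/4}.$$
Adding the two bounds gives (5). ∎

**Proof of Theorem 2.** Take $\ell=\lceil4/\delta\rceil$ and the corresponding $\epsilon$. Let $N$ be the largest multiple of 8 for which $T<k$. Then $N=\Theta(\sqrt k)$ and $N^{4/\ell}=O(k^{\delta/2})$. Since $n\ge k^{1+\delta}$, for large $k$ the value $N$ is admissible and $k\le n/8$.

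Run one attack in insertion mode. A round makes at most $7Nn/k^{1+\delta}=O(n/k^{1/2+\delta})$ probes, whereas $\Pi=\Omega(n/k^{1/2+\delta/2})$. For large $k$, no round is long and $Q=0$. Corollary 1 gives $M=\Omega(nk^{1/2-\delta/2})$, which is at least $nk^{1/2-\delta}$ for large $k$. ∎

**Proof of Theorem 3.** Take $\ell=\lceil16/\delta\rceil$ and the corresponding $\epsilon$. Let $N$ be the least multiple of 8 with $N\ge(M/n)\,n^{\delta/4}$. Then $N=O(n^{1/2-3\delta/4})$. For large $n$, we have $N^{4/\ell}\le n^{\delta/8}$ and $N$ is admissible. Moreover $nN^{1-4/\ell}\ge Mn^{\delta/8}$, so the first alternative of Corollary 1 fails.

The adversary inserts the base network and runs $L=\lfloor n^3/(14NT)\rfloor$ attacks in deletion mode, with fresh coins each time. This uses at most $n^3$ operations. By Corollary 1, each of these attacks has $Q=\Omega(nN^{-4/\ell})$.

In particular, a long round occurs with positive probability. One of its at most $7N$ operations makes more than
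$$\frac{\Pi}{7N}=\Omega\Big(\frac n{N^{2+4/\ell}}\Big)=\Omega\Big(\frac{n^{3-5\delta/8}}{M^2}\Big)$$
probes. Summing $Q$ over the $L=\Omega(n^3/N^3)$ attacks shows that the amortized cost is
$$\Omega\Big(\frac n{N^{3+4/\ell}}\Big)=\Omega\Big(\frac{n^{4-7\delta/8}}{M^3}\Big).$$
Both claims follow for large $n$. ∎

**Proof of Corollary 2.** The correctness of reports was used only through (3). Given an estimate of $I_u$ with relative error at most $\epsilon$, treat $u$ as reported when the estimate exceeds $I_0$. This rule satisfies (3), so Corollary 1 also holds for robust estimators.

For part 1, take $\ell=\lceil8/\delta\rceil$, $N=\Theta(n^{1/2-\delta/2})$ and $k=T+1$, in insertion mode. For large $n$, the value $N$ is admissible and $k\le n/8$. There are no probes, so $M=\Omega(n^{3/2-3\delta/4})\ge n^{3/2-\delta}$. For the upper bound, run the oblivious tracker and return $\tau_{j+1}$ for a vertex with label $j$.

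For part 2, use the same $\ell$. The oracle preprocesses the base network. In each round, the adversary queries the set $S$ of intended out-neighbors of the test vertex, and uses $I_u=I(S)+1$. A round is now a single query. The calculation in the proof of Theorem 2, with $r$ in place of $k$, gives the lower bound.

For the upper bound, store the RR sets of $\tilde O(\sqrt r)$ polls as bit vectors. A set $S$ meets the RR set of level $j$ with probability $1-e^{-I(S)/\tau_j}$. Using Lemma 1, compare $S$ at levels $\Lambda,\Lambda-1,\dots,1$ until the first answer "high". If it occurs at level $j$, return $\tau_{j+1}$. If there is none, return $\tau_1$. There are at most $r$ answers "high" in total, and when all comparisons are correct every estimate is within a factor $1+\epsilon/3$ of $I(S)$. ∎
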